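# Automatic Subdifferentiation with Logarithmically Many Random Bits

Claude

*Autonomous unpublished manuscript*

**Abstract:** The algorithms of Kakade and Lee and of Park compute a Clarke subgradient of a program with branches at a constant multiple of its evaluation cost, using a direction drawn from a continuous distribution. We show that logarithmically many coin flips suffice in Park's model of exact real computation. Consider a program with arbitrary real data and $m$ continuous, piecewise $C^1$ primitives of bounded complexity with polynomial branch tests. With $\log_2(m/\varepsilon)+O(1)$ random bits, our algorithm returns a Clarke subgradient with probability at least $1-\varepsilon$. Its cost is linear in the evaluation cost, the input dimension, and the number of bits. For $C^s$ pieces and fixed $s$, it also selects a branch-free program whose first $s$ derivatives are joint limits of true derivatives. For polynomial pieces, we obtain a deterministic subgradient method with constant overhead that makes only finitely many incorrect steps. Finally, we prove that the number of bits is optimal up to an additive constant among algorithms that access a linear layer through a bounded number of matrix–vector products.

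**Keywords:** automatic differentiation; Clarke subdifferential; generalized Hessian; derandomization

**MSC:** 68Q25; 68W20; 49J52

## 1. Introduction

Reverse-mode automatic differentiation (AD) obtains the gradient of a smooth scalar program for a constant multiple of the cost of running it [1,2]. Branches invalidate this guarantee. When a branch test is tied, AD can return a vector outside the Clarke subdifferential, even if the program represents a linear function [3].

Lexicographic differentiation resolves ties correctly and deterministically, but its worst-case overhead is proportional to the input dimension $n$ [4–7]. Kakade and Lee [3] removed this factor by resolving ties along a random direction. Their result covers piecewise polynomial primitives under a constraint qualification. Park [8] (Theorems 1 and 2) proved the corresponding result for analytic pieces and linear branches. Both proofs show that the unsuccessful directions form a null set. This gives no guarantee for a direction generated from finitely many bits, since every finite set is null.

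We construct one explicit sequence of directions, each computable in $O(n)$ operations including exponentials, and bound how many of its members can fail. For continuous primitives with smooth pieces and polynomial tests, we prove the following.

- **Few random bits.** At most $\tau$ directions fail, where $\tau$ is the transcendence degree of the field generated by the local derivatives (Theorem 1). For $m$ primitives of bounded complexity, $\tau=O(m)$. Hence $\log_2(m/\varepsilon)+O(1)$ bits give failure probability at most $\varepsilon$, and both passes have constant overhead (Theorem 2). Neither analyticity nor a constraint qualification is needed.
- **Higher orders.** For $C^s$ pieces, the same theorems cover derivatives up to any fixed order $s$. In particular, they give cheap products with a limiting Hessian.
- **Deterministic optimization.** For polynomial pieces and rational step sizes, using the $j$-th direction at the $j$-th step of the subgradient method causes only finitely many errors in the entire run (Corollary 1).
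- **No exponentials.** At first order, a precomputed table of integers, depending only on a size bound and on $\varepsilon$, can replace the exponentials (Theorem 3).
- **Optimality.** For linear branches, we trade random bits against overhead. We prove a matching lower bound when a linear layer is accessed only through matrix–vector products (Theorem 4).

As in [3,8], all costs refer to exact real arithmetic. We make no claim about floating-point implementations.

### Related Works

**Differentiation of programs with branches:** Following the branches selected by a direction goes back to Griewank [9]. Our forward pass is a Taylor-series version of those in [3,8], and similar perturbations are used in computational geometry [10]. Ordinary AD is described by conservative fields [11,12], which can be larger than the Clarke subdifferential. The recent method of [13] enumerates tied branches, possibly exponentially many, and need not return only subgradients.

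**Generic points and random bits:** Replacing a random point by a short list of generic points is the idea behind correct test sequences [14] and witness sequences [15,16]. The transcendence-degree count in Lemma 2 and the use of rapidly growing integers come from this literature. Related savings of randomness are known for matrix product verification [17] and identity testing [18]. Our contribution is to reduce subdifferentiation of any order to such an algebraic condition, even for non-algebraic pieces, to meet the condition at linear cost, and to determine the resulting trade-off.

## 2. Problem Setup

### 2.1. Notations

We write $\mathbb N=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$, and use $\oplus$ for concatenation. The transcendence degree of a field $K\subseteq\mathbb R$ over $\mathbb Q$ is $\operatorname{trdeg}K$.

Let $v:\mathbb R^n\to\mathbb R$ be locally Lipschitz. Its Clarke subdifferential $\partial^c v(w)$ is the convex hull of all limits of gradients at points tending to $w$. Put $J^sv=(\nabla v,\dots,\nabla^sv)$, and define the set of *limiting jets*

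$$
\partial_B^s v(w)=\Big\{\lim_{k\to\infty}J^sv(u_k):\ u_k\to w,\ v\text{ is }C^s\text{ near each }u_k\Big\}.
$$

The first component of a limiting jet belongs to $\partial^cv(w)$. If $v$ has a locally Lipschitz gradient, the second belongs to the generalized Hessian of [19].

### 2.2. Programs with Branches

We use the program model of [8]. On input $w\in\mathbb R^n$, a program $P$ sets $v_i=w_i$ for $i\in[n]$ and computes

$$
v_i=F_i(v_{pa(i)}),\qquad i\in\mathcal I=\{n+1,\dots,n+m\},
$$

where $pa(i)\subseteq[i-1]$ has $d_i$ elements. Its target function is $v=v_{n+m}$.

Each primitive $F_i$ is a finite decision tree whose nodes are strings over $\{-1,1\}$. On argument $x$, an internal node $p$ passes control to $p\oplus(1)$ if $\phi_{i,p}(x)>0$, and to $p\oplus(-1)$ otherwise. A leaf $p$ returns $f_{i,p}(x)$. We call $\phi_{i,p}$ a *test* and $f_{i,p}$ a *piece*.

### 2.3. Pieces of Programs

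Let $\Gamma_i$ be the set of leaves of $F_i$, and let $\Gamma=\prod_{i\in\mathcal I}\Gamma_i$. For $\gamma\in\Gamma$, replacing every $F_i$ by $f_{i,\gamma_i}$ gives a branch-free program with variables $v_{i,\gamma}$ and output $v_\gamma$. Let $\mathcal W_\gamma$ be the set of inputs on which $P$ reaches the leaves $\gamma$. These sets partition $\mathbb R^n$.

Given $w$, write $x_i=v_{pa(i)}(w)$. The *active* leaves are

$$
\Gamma_i(w)=\{p\in\Gamma_i:f_{i,p}(x_i)=F_i(x_i)\},\qquad
\Gamma(w)=\prod_{i\in\mathcal I}\Gamma_i(w).
$$

By induction on $i$, every $\gamma\in\Gamma(w)$ satisfies $v_{i,\gamma}(w)=v_i(w)$.

### 2.4. Reverse-Mode Automatic Differentiation

Given $\gamma\in\Gamma(w)$ and the values $x_i$, the *backward pass* starts from $\bar v=(0,\dots,0,1)\in\mathbb R^{n+m}$. For $i=n+m,\dots,n+1$, it adds $\bar v_i\nabla f_{i,\gamma_i}(x_i)$ to $\bar v_{pa(i)}$. It returns $(\bar v_1,\dots,\bar v_n)=\nabla v_\gamma(w)$. Our task is therefore to choose $\gamma$.

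## 3. Automatic Subdifferentiation with Few Random Bits

### 3.1. Assumptions on Primitive Functions

**Assumption 1.** *For given integers $s,D\ge1$, every $F_i$ is continuous, every piece is $C^s$ on $\mathbb R^{d_i}$, and every test is a polynomial of degree at most $D$.*

The programs of [8] satisfy this assumption with $D=1$ and every $s$. A continuous selection of finitely many $C^1$ functions is locally Lipschitz [20] (Corollary 4.1.1). Hence all $F_i$ and $v_i$ are locally Lipschitz.

Define the field of local derivatives

$$
K_s(P,w)=\mathbb Q\big(\partial^\alpha f_{i,p}(x_i):\ i\in\mathcal I,\ p\in\Gamma_i(w),\ 1\le|\alpha|\le s\big).
$$

Counting its generators gives

$$
\tau_s(P,w):=\operatorname{trdeg}K_s(P,w)\ \le\ S_s(P):=\sum_{i\in\mathcal I}|\Gamma_i|\left(\binom{d_i+s}{s}-1\right). \tag{1}
$$

The number $S_s(P)$ can be read off the code. If the pieces are polynomials with coefficients in $\mathbb Q(\theta_1,\dots,\theta_c)$, then also $\tau_s(P,w)\le n+c$ for every $s$.

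We say that the primitives have *bounded complexity* if a constant bounds $s$, $D$, the arities, the depths of the trees, and the costs of evaluating the tests, the pieces, and their derivatives up to order $s$. Their real coefficients are unrestricted. In this case $S_s(P)=O(m)$.

### 3.2. Intuition Behind the Choice of Directions

Consider $\mathrm{ReLU}(\langle a,w\rangle)-\mathrm{ReLU}(-\langle a,w\rangle)$ at $w=0$, with $a\ne0$. A direction $\delta$ orthogonal to $a$ resolves neither tie. Selecting both zero pieces then gives $0$, although the gradient is $a$.

There can be exponentially many such hyperplanes. Iterating $(x,y)\mapsto(x,|2y-x|)$ a total of $m$ times produces $2^m-1$ kinks on the segment $x=1$, $0<y<1$. A union bound over kinks therefore calls for $\Omega(m)$ random bits.

However, all the relevant hyperplanes are defined over one field, $K_1(P,w)$. Suppose that the coordinates of all our candidate directions are algebraically independent. Each candidate lying on a bad hyperplane then uses up one unit of the transcendence degree of this field. The number of failures is thus at most $\tau_1(P,w)$, however many hyperplanes there are.

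Higher derivatives require a finer way of resolving ties. For $\mathrm{ReLU}(w^2)$ at $0$, first-order information permits the zero piece, which has the correct gradient but the wrong second derivative. We therefore propagate Taylor polynomials.

### 3.3. Forward Pass and Its Correctness

**Algorithm 1** Forward pass of order $s$

1. **Input:** $P$, $w$, and a direction $\delta\in\mathbb R^n$.
2. Set $V_i(t)=w_i+t\delta_i$ for $i\in[n]$.
3. For $i=n+1,\dots,n+m$:
   - Set $X(t)=V_{pa(i)}(t)$ and $p=()$.
   - While $p\notin\Gamma_i$, compute the polynomial $\phi_{i,p}(X(t))$. Append $1$ to $p$ if this polynomial is nonzero and its lowest-order nonzero coefficient is positive. Otherwise append $-1$.
   - Set $\gamma_i=p$. Let $V_i$ be the order-$s$ Taylor polynomial of $f_{i,p}(X(t))$ at $t=0$.
4. **Return** $\gamma$ and the values $V_i(0)$.

For $s=D=1$, this is the forward pass of [8], with unresolved ties sent to the else branch. We run it with the directions

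$$
\delta^{(j)}=(\xi_{(j-1)n+1},\dots,\xi_{jn}),\qquad \xi_h=\exp\big(2^{1/h}\big),\qquad j,h\in\mathbb N. \tag{2}
$$

**Theorem 1.** *Let $n\in\mathbb N$, and let $K\subseteq\mathbb R$ be a field of finite transcendence degree. There is a set $B\subset\mathbb N$, depending only on $K$ and $n$, with $|B|\le\operatorname{trdeg}K$ and the following property. If $P$ has $n$ inputs and satisfies Assumption 1, $K_s(P,w)\subseteq K$, and $j\notin B$, then Algorithm 1 with direction $\delta^{(j)}$ returns $\gamma\in\Gamma(w)$ such that*

$$
J^sv_\gamma(w)\in\partial_B^sv(w). \tag{3}
$$

*In particular, the backward pass returns an element of $\partial^cv(w)$.*

*Consequently, for every $P$ satisfying Assumption 1 and every $w\in\mathbb R^n$, choosing $j$ uniformly from $[2^r]$ gives*

$$
\Pr[\text{(3) fails}]\le\tau_s(P,w)\,2^{-r}\le S_s(P)\,2^{-r}.
$$

*Moreover, (3) holds for Lebesgue-almost every direction $\delta$.*

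The last assertion recovers Theorem 1 of [8] for our tie rule. The probability bound replaces its $n$ Gaussian samples by $\lceil\log_2(S_s(P)/\varepsilon)\rceil$ coin flips, at failure probability $\varepsilon$. If all local derivatives are algebraic numbers, $\delta^{(1)}$ always succeeds.

For $s=1$, the routine of Kakade and Lee selects the same leaves as Algorithm 1 under their qualification [3] (Lemma 3.2). Hence Theorem 1 applies to their algorithm too.

Since $B$ depends on the input only through $K$, one exceptional set can serve an entire optimization run.

**Corollary 1.** *Suppose that Assumption 1 holds and all pieces are polynomials. Let $K$ be generated by their coefficients and the coordinates of $w^{(1)}\in\mathbb R^n$. For rational $\eta_j\ge0$, set*

$$
w^{(j+1)}=w^{(j)}-\eta_jg^{(j)},
$$

*where $g^{(j)}$ is computed at $w^{(j)}$ by Algorithm 1, with $s=1$ and direction $\delta^{(j)}$, followed by the backward pass. Then $g^{(j)}\in\partial^cv(w^{(j)})$ for all but at most $\operatorname{trdeg}K$ indices $j$. If the iterates are bounded, $\sum_j\eta_j=\infty$, and $\sum_j\eta_j^2<\infty$, then every limit point $w^*$ satisfies $0\in\partial^cv(w^*)$.*

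### 3.4. Computational Cost

Arithmetic operations, comparisons, and coin flips have unit cost, $\exp$ has constant cost, and memory access is free. Tests are given by straight-line programs over $+,-,\times$. Evaluating a piece $f$ costs $\operatorname{cost}(f)\ge1$.

Let $\operatorname{cost}_s(f)$ be the cost of propagating an order-$s$ Taylor polynomial through $f$. For arity $d$, we have $\operatorname{cost}_1(f)\le\operatorname{cost}(f)+\operatorname{cost}(\nabla f)+2d$. Let $b_{i,p}$ be the total cost of the tests and comparisons on the path to the leaf $p$ of $F_i$.

**Theorem 2.** *There is an absolute constant $C$ such that, under Assumption 1, drawing $j\in[2^r]$, forming $\delta^{(j)}$, and running both passes costs at most*

$$
C(n+r)+\kappa\cdot\operatorname{cost}(P(w)),
$$

*where*

$$
\kappa=\max_{i\in\mathcal I}\frac{\max_{p\in\Gamma_i}\big(\operatorname{cost}_s(f_{i,p})+\operatorname{cost}(\nabla f_{i,p})+2d_i+C(Ds)^2b_{i,p}\big)}{\min_{p\in\Gamma_i}\big(\operatorname{cost}(f_{i,p})+b_{i,p}\big)}.
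$$

*For primitives of bounded complexity, $\kappa=O(1)$. If in addition $s\ge2$, each subsequent product $\nabla^2v_\gamma(w)u$ costs $O(n+\operatorname{cost}(P(w)))$.*

For such primitives, the overhead is therefore constant whenever $\operatorname{cost}(P(w))\ge n+r$. All the Hessian–vector products refer to the same matrix and require no further random bits.

### 3.5. Directions Without Exponentials

At first order, integers can replace the transcendental numbers in (2), even though the data of the program are arbitrary reals.

**Theorem 3.** *Suppose that Assumption 1 holds with $s=1$. Let $S\ge\max\{S_1(P),n,2\}$ be an integer, and let $E$ be the least power of two with $E\ge(2S)^9$. Put*

$$
z_j=2^{E^j},\qquad \hat\delta^{(j)}=(1,z_j,\dots,z_j^{n-1}).
$$

*For every $w\in\mathbb R^n$, Algorithm 1 with direction $\hat\delta^{(j)}$ violates (3) for fewer than $2S$ indices $j\in\mathbb N$.*

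For $0<\varepsilon<1$, it thus suffices to use $r=\lceil\log_2(2S/\varepsilon)\rceil$ bits. The table $z_1,\dots,z_{2^r}$ takes $O(\varepsilon^{-1}S\log S)$ squarings to build and serves all programs within the size bound. Once it is stored, Theorem 2 holds for these directions as well. The integers are very large, so this statement depends on unit-cost arithmetic.

### 3.6. The Trade-Off Between Random Bits and Overhead

For a matrix $A\in\mathbb R^{n\times n}$, let

$$
v^A(w)=\max_{i\in[n]}(Aw)_i+\min_{i\in[n]}(Aw)_i.
$$

**Theorem 4.** *Let $k,q\ge1$ and $r\ge0$ be integers.*

*(a) Suppose that Assumption 1 holds with $s=D=1$. Using $r$ random bits, one forward pass with $k$ tangent vectors, and one backward pass, one can return an element of $\partial^cv(w)$ with failure probability at most*

$$
\lfloor\tau_1(P,w)/k\rfloor\,2^{-r}.
$$

*The cost is $O(k)$ times the bound of Theorem 2.*

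*(b) Consider any algorithm that uses at most $r$ fair random bits and accesses $A$ only through at most $q$ adaptively chosen products $Ax$ or $A^{\mathsf T}y$. For some $A$ of rank at most one, its output lies outside $\partial^cv^A(0)$ with probability at least*

$$
\min\left\{\frac12,\ \left\lfloor\frac{n-1}{2q}\right\rfloor2^{-r}\right\}.
$$

To compare the two parts, write $A=ab^{\mathsf T}$. Then $v^A$ has a program with $O(n)$ primitives of bounded complexity, linear tests, and $\tau_1\le2n$. The algorithm in (a) uses $k+2$ products.

Let $3\le q<n/2$ and $0<\varepsilon<1/2$. Since $q-2\ge q/3$ and $\lfloor(n-1)/(2q)\rfloor\ge n/(4q)$, the least number $r^*$ of bits that achieves failure probability at most $\varepsilon$ on this family satisfies

$$
\log_2\frac{n}{q\varepsilon}-2\ \le\ r^*\ \le\ \log_2\frac{n}{q\varepsilon}+4.
$$

In this range, no bounded number of bits gives failure probability zero. Part (b) does not apply to algorithms that inspect the entries of $A$ or its factors directly.

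## 4. Proof of Theorem 1

Throughout this section, Assumption 1 holds.

### 4.1. Additional Notations

Fix $P$ and $w$. For $\gamma\in\Gamma(w)$, put

$$
T_\gamma(u)=\sum_{1\le|\alpha|\le s}\frac{\partial^\alpha v_\gamma(w)}{\alpha!}\,u^\alpha,
$$

so that $v_\gamma(w+u)=v(w)+T_\gamma(u)+o(\|u\|^s)$. We call $\delta$ *separating* if, for all $\gamma,\gamma'\in\Gamma(w)$,

$$
T_\gamma(t\delta)=T_{\gamma'}(t\delta)\ \text{ for all }t\in\mathbb R
\quad\Longrightarrow\quad T_\gamma=T_{\gamma'}.
$$

### 4.2. Technical Lemmas

**Lemma 1.** *The numbers $\xi_1,\xi_2,\dots$ are algebraically independent over $\mathbb Q$.*

**Proof of Lemma 1.** The Lindemann–Weierstrass theorem states that the exponentials of $\mathbb Q$-linearly independent algebraic numbers are algebraically independent [21] (Chapter 1).

Fix $N$, and let $M=N!$ and $\beta=2^{1/M}$. The polynomial $Z^M-2$ is irreducible by Eisenstein's criterion, so $\beta,\dots,\beta^M$ are linearly independent over $\mathbb Q$. The numbers $2^{1/h}=\beta^{M/h}$, $h\in[N]$, are distinct members of this list. Hence the theorem applies to them. □

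**Lemma 2.** *Let $K\subseteq\mathbb R$ have transcendence degree $\tau<\infty$. Let $B_K$ be the set of $j$ for which the coordinates of $\delta^{(j)}$ are algebraically dependent over $K$. Then $|B_K|\le\tau$.*

**Proof of Lemma 2.** Take $N$ distinct members of $B_K$, and adjoin the coordinates of their directions to $K$ to obtain a field $L$. Each direction raises the transcendence degree by at most $n-1$. By Lemma 1,

$$
nN\le\operatorname{trdeg}L\le\tau+(n-1)N.
$$

Thus $N\le\tau$. □

**Lemma 3.** *For $\gamma\in\Gamma(w)$, the coefficients of $T_\gamma$ belong to $K_s(P,w)$. Every $\delta$ whose coordinates are algebraically independent over $K_s(P,w)$ is separating.*

**Proof of Lemma 3.** Consider the order-$s$ Taylor polynomial of $u\mapsto v_{i,\gamma}(w+u)-v_i(w)$. For $i\le n$, it is $u_i$. For $i\in\mathcal I$, it is obtained by substituting the polynomials of the parents into the Taylor polynomial of $f_{i,\gamma_i}(x_i+\cdot)-f_{i,\gamma_i}(x_i)$ and truncating. The latter polynomial has coefficients in $K_s(P,w)$, so the first claim follows by induction.

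For the second claim, taking $t=1$ gives $(T_\gamma-T_{\gamma'})(\delta)=0$. Algebraic independence forces $T_\gamma=T_{\gamma'}$. □

### 4.3. Key Lemmas

The leaves chosen by Algorithm 1 need not be reached together at any input. Nevertheless, they reproduce $v$ to order $s$ along the chosen ray.

**Lemma 4.** *For every $\delta$, Algorithm 1 returns $\gamma\in\Gamma(w)$ and the values $V_i(0)=v_i(w)$. Moreover,*

$$
v(w+t\delta)=v_\gamma(w+t\delta)+o(t^s)\qquad(t\downarrow0).
$$

**Proof of Lemma 4.** We prove by induction on $i$ that

$$
v_i(w+t\delta)=V_i(t)+o(t^s),\qquad v_{i,\gamma}(w+t\delta)=V_i(t)+o(t^s). \tag{4}
$$

By continuity, (4) implies $V_i(0)=v_i(w)$. For $i\le n$, both identities are exact.

Let $i\in\mathcal I$ and $X=V_{pa(i)}$, so that $X(0)=x_i$. Each $\phi_{i,p}(X(t))$ is a polynomial in $t$. It either vanishes identically or has, for all small $t>0$, the sign of its lowest-order nonzero coefficient. Therefore $F_i$ reaches the leaf $\gamma_i$ on the argument $X(t)$ for all small $t>0$, and

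$$
F_i(X(t))=f_{i,\gamma_i}(X(t))=V_i(t)+o(t^s).
$$

Letting $t\downarrow0$ shows that $\gamma_i\in\Gamma_i(w)$. By the induction hypothesis, both $v_{pa(i)}(w+t\delta)$ and $v_{pa(i),\gamma}(w+t\delta)$ differ from $X(t)$ by $o(t^s)$. Since $F_i$ and $f_{i,\gamma_i}$ are locally Lipschitz, (4) follows. Taking $i=n+m$ finishes the proof. □

**Lemma 5.** *For every $\delta$, there exist $\gamma^*\in\Gamma(w)$, numbers $t_k\downarrow0$, and points $u_k=w+t_k\delta+o(t_k^s)$ such that $v=v_{\gamma^*}$ near each $u_k$.*

**Proof of Lemma 5.** The finitely many closed sets $\operatorname{cl}\mathcal W_\gamma$ cover $\mathbb R^n$. Their boundaries are nowhere dense, so the union of their interiors is dense. For $t_k=1/k$, choose $u_k$ in this union within distance $t_k^{s+1}$ of $w+t_k\delta$. After passing to a subsequence, all $u_k$ lie in the interior of one set $\operatorname{cl}\mathcal W_{\gamma^*}$.

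The identities $v=v_{\gamma^*}$ and $F_i\circ v_{pa(i)}=f_{i,\gamma_i^*}\circ v_{pa(i)}$ hold on $\mathcal W_{\gamma^*}$, and hence on its closure by continuity. The first gives $v=v_{\gamma^*}$ near $u_k$. The closure contains $w=\lim u_k$, so the others give $\gamma^*\in\Gamma(w)$. □

**Lemma 6.** *If $\delta$ is separating, the output $\gamma$ of Algorithm 1 satisfies (3).*

**Proof of Lemma 6.** Take $\gamma^*,t_k,u_k$ from Lemma 5. Local Lipschitz continuity, the equality $v_{\gamma^*}(u_k)=v(u_k)$, and Lemma 4 give

$$
\begin{aligned}
v_{\gamma^*}(w+t_k\delta)&=v(u_k)+o(t_k^s)\\
&=v(w+t_k\delta)+o(t_k^s)=v_\gamma(w+t_k\delta)+o(t_k^s).
\end{aligned}
$$

The polynomial $T_{\gamma^*}(t\delta)-T_\gamma(t\delta)$ has degree at most $s$ and is $o(t_k^s)$ at $t=t_k$. It is therefore zero. Since $\delta$ is separating, $T_\gamma=T_{\gamma^*}$. Hence

$$
J^sv_\gamma(w)=J^sv_{\gamma^*}(w)=\lim_kJ^sv_{\gamma^*}(u_k)=\lim_kJ^sv(u_k),
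$$

and $v$ is $C^s$ near each $u_k$. □

### 4.4. Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Take $B=B_K$ from Lemma 2. If $j\notin B$ and $K_s(P,w)\subseteq K$, then $\delta^{(j)}$ is separating by Lemma 3. Lemmas 4 and 6 give the first assertion. The probability bound follows by taking $K=K_s(P,w)$ and using (1).

Finally, $K_s(P,w)$ is countable. The directions that are algebraically dependent over it lie in countably many zero sets of nonzero polynomials, and so form a null set. Lemmas 3 and 6 apply to all other directions. □

**Proof of Corollary 1.** If $w^{(j)}\in K^n$, then all intermediate values and local derivatives lie in $K$. Lemmas 3 and 4 give $g^{(j)}\in K^n$, whether or not $g^{(j)}$ is a subgradient. By induction, $K_1(P,w^{(j)})\subseteq K$ for every $j$. Theorem 1 proves the first claim.

The function $v$ is semialgebraic and locally Lipschitz. For such functions, every limit point of a bounded Clarke subgradient sequence with the stated step sizes is critical [22] (Theorem 4.2 and Section 5). Apply this result to the iterates after the last exceptional index. □

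## 5. Proof of Theorem 2

Assembling $j$ from its bits costs $O(r)$. Each coordinate $\xi_h=\exp(\exp((\ln2)/h))$ costs $O(1)$, with $\ln2$ stored as a constant.

The polynomial $\phi_{i,p}(X(t))$ has degree at most $Ds$. We obtain it exactly by running the code of the test in $\mathbb R[t]/(t^{Ds+1})$. Each ring operation costs $O((Ds)^2)$, and finding the lowest-order nonzero coefficient costs $O(Ds)$. The two passes therefore spend at most

$$
C(Ds)^2b_{i,\gamma_i}+\operatorname{cost}_s(f_{i,\gamma_i})+\operatorname{cost}(\nabla f_{i,\gamma_i})+2d_i
$$

on $F_i$. Evaluating $P(w)$ spends at least $\min_p(\operatorname{cost}(f_{i,p})+b_{i,p})$ there. Summing over $i$ gives the stated bound. For primitives of bounded complexity, each numerator in $\kappa$ is bounded and each denominator is at least one.

To obtain $\nabla^2v_\gamma(w)u$, keep $\gamma$ fixed and differentiate the evaluation and the backward pass in direction $u$, as in [23]. With bounded complexity and $s\ge2$, this costs $O(1)$ per variable. The claim follows because $m\le\operatorname{cost}(P(w))$. □

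## 6. Proof of Theorem 3

We replace Lemma 2 by a pigeonhole argument in the style of Siegel's lemma. For an integer polynomial $Q$, let $\|Q\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

**Lemma 7.** *Let $S\ge\max\{n,2\}$ and $E\ge(2S)^9$ be integers, and let $\theta\in\mathbb R^S$. Suppose that each of $y_1,\dots,y_{2S}\in\mathbb R$ satisfies an equation of the form*

$$
\sum_{\ell=0}^{e}c_\ell(\theta)y^\ell=0,\qquad 1\le e<n,\qquad c_e(\theta)\ne0, \tag{5}
$$

*where the $c_\ell\in\mathbb Z[Y_1,\dots,Y_S]$ are multilinear and $\|c_\ell\|\le2^S$. The equation may differ from one number to another. Then there are two distinct subsets of $\{0,\dots,E-1\}^{2S}$ over which the monomials $y_1^{h_1}\cdots y_{2S}^{h_{2S}}$ have the same sum.*

**Proof of Lemma 7.** First fix one number $y$ and its equation. Define $Q_h\in\mathbb Z[Y,Z]$ by $Q_0=1$ and

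$$
Q_{h+1}=c_eZ\,(Q_h-\lambda_hZ^{e-1})-\lambda_h\sum_{\ell<e}c_\ell Z^\ell,
$$

where $\lambda_h\in\mathbb Z[Y]$ is the coefficient of $Z^{e-1}$ in $Q_h$. By induction, $Q_h$ has degree less than $e$ in $Z$ and at most $h$ in each $Y_i$. Equation (5) gives $Q_h(\theta,y)=(c_e(\theta)y)^h$. Also,

$$
\|Q_{h+1}\|\le2^S\big(\|Q_h\|-\|\lambda_h\|\big)+e2^S\|\lambda_h\|\le4^S\|Q_h\|.
$$

For $0\le h<E$, put $R_h=c_e^{E-1-h}Q_h$. This polynomial has degree less than $E$ in each $Y_i$ and less than $S$ in $Z$. It satisfies

$$
\|R_h\|\le4^{SE},\qquad R_h(\theta,y)=c_e(\theta)^{E-1}y^h. \tag{6}
$$

Carry out this construction for each $y_b$, with a separate variable $Z_b$, and form the $E^{2S}$ products

$$
\prod_{b=1}^{2S}R^{(b)}_{h_b}(Y,Z_b),\qquad (h_1,\dots,h_{2S})\in\{0,\dots,E-1\}^{2S}.
$$

They are supported on a common set of at most $\rho=(2SE)^SS^{2S}$ monomials. Every subset sum has integer coefficients of absolute value at most $H=E^{2S}2^{4S^2E}$. Thus there are at most $(2H+1)^\rho$ different subset sums.

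Since $\log_2(2H+1)\le8S^2E$ and $S\ge2$,

$$
\rho\log_2(2H+1)\le8S^2(2S^3)^SE^{S+1}<(2S)^{3S+3}E^{S+1}\le(2S)^{9(S-1)}E^{S+1}\le E^{2S}.
$$

There are $2^{E^{2S}}$ subsets, so two of them have the same sum. Evaluate this identity at $(\theta,y_1,\dots,y_{2S})$, use (6), and cancel the common nonzero factor. □

**Proof of Theorem 3.** Let $\theta\in\mathbb R^S$ list the entries of all $\nabla f_{i,p}(x_i)$, padded with zeros. For $\gamma\in\Gamma(w)$, the chain rule writes each coordinate of $\nabla v_\gamma(w)$ as a sum over directed paths from an input to the output. Each path contributes a product of entries of $\theta$ at distinct positions, and distinct paths use distinct sets of positions. The coordinate is therefore the value at $\theta$ of a multilinear polynomial with coefficients in $\{0,1\}$. A difference of two such polynomials has norm at most $2^S$.

If $\hat\delta^{(j)}$ is not separating, it is orthogonal to a nonzero vector $\nabla v_\gamma(w)-\nabla v_{\gamma'}(w)$ with $\gamma,\gamma'\in\Gamma(w)$. Hence $z_j$ satisfies an equation of the form (5).

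Suppose that this happens for distinct indices $j_1,\dots,j_{2S}$. The monomials in Lemma 7 are then

$$
2^{\,h_1E^{j_1}+\cdots+h_{2S}E^{j_{2S}}},\qquad 0\le h_b<E.
$$

By uniqueness of base-$E$ expansions, these are distinct powers of two. Distinct subsets of them have distinct sums, contradicting Lemma 7. Thus fewer than $2S$ directions are not separating, and Lemma 6 applies to the rest. □

## 7. Proof of Theorem 4

### 7.1. Upper Bound

Divide $[k2^r]$ into $2^r$ consecutive blocks of length $k$, and choose a block uniformly. Let $\delta^1,\dots,\delta^k$ be its directions from (2). Propagate the values and all $k$ tangent vectors through the selected pieces. At a test $\phi$ with linear part $L$, argument $x$, and tangents $dx^1,\dots,dx^k$, take branch $1$ exactly when

$$
\big(\phi(x),L(dx^1),\dots,L(dx^k)\big)
$$

is nonzero and its first nonzero entry is positive. Then run the backward pass. The cost bound follows as in Section 5.

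Put $\delta(\eta)=\sum_{b=1}^k\eta^{b-1}\delta^b$. For all small $\eta>0$, Algorithm 1 with direction $\delta(\eta)$ makes the same decisions. Indeed, if the preceding decisions agree, its next test polynomial is

$$
\phi(x)+t\sum_{b=1}^k\eta^{b-1}L(dx^b).
$$

This gives the same decision for small $\eta$, and there are finitely many tests.

Suppose that some $\delta^b$ is separating. For every nonzero $a=\nabla v_\gamma(w)-\nabla v_{\gamma'}(w)$ with $\gamma,\gamma'\in\Gamma(w)$, the polynomial $\eta\mapsto\langle a,\delta(\eta)\rangle$ is then nonzero. There are finitely many such $a$, so $\delta(\eta)$ is separating for all small $\eta>0$. By Lemma 6, the output is correct.

By Lemma 3, a block can therefore fail only if all its indices lie in $B_{K_1(P,w)}$. Lemma 2 leaves at most $\lfloor\tau_1(P,w)/k\rfloor$ such blocks. This proves (a). □

### 7.2. Lower Bound

Write $g(u)=\max_iu_i+\min_iu_i$. Note that $g(\lambda u)=\lambda g(u)$ for every real $\lambda$.

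**Lemma 8.** *Every subspace $U\subseteq\mathbb R^n$ with $\dim U>n/2$ contains a vector $a$ with $g(a)\ne0$.*

**Proof of Lemma 8.** If $g$ vanishes on $U$, then

$$
\{u\in U:u_i\le1\text{ for all }i\in[n]\}=U\cap[-1,1]^n.
$$

The left side has at most $n$ facets. The right side is a bounded, centrally symmetric polytope with nonempty interior in $U$. Its facets occur in opposite pairs, and their normals span $U$. It therefore has at least $2\dim U>n$ facets, a contradiction. □

**Proof of Theorem 4(b).** Run the algorithm on $A=0$ with each of the $2^r$ bit strings. The only correct output is $0$. If at least half of the strings give another output, we are done.

Otherwise, select $\lfloor(n-1)/(2q)\rfloor$ strings that give output $0$, or all such strings if there are fewer. The selected strings have total probability at least the claimed bound. Together they make fewer than $n/2$ queries.

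Choose $b\ne0$ orthogonal to every vector $x$ in their queries $Ax$. The vectors orthogonal to every $y$ in their queries $A^{\mathsf T}y$ form a subspace of dimension greater than $n/2$. By Lemma 8, it contains some $a$ with $g(a)\ne0$.

Now take $A=ab^{\mathsf T}$. By induction over its queries, each selected run still receives only zero answers, and so returns $0$. However, $v^A(w)=g(a)\langle b,w\rangle$. Its only Clarke subgradient is $g(a)b\ne0$, so every selected run fails. □

## 8. Conclusions

For continuous piecewise smooth primitives of bounded complexity with polynomial tests, logarithmically many coin flips can replace the continuous randomness of [3,8], at any prescribed positive failure probability. The same directions yield limiting derivatives of every fixed order that the pieces possess. The number of bits is optimal up to an additive constant in the matrix–vector model.

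Two questions remain. One is whether the same number of bits and constant overhead can be achieved using neither exponentials nor a precomputed table. The other is whether Corollary 1 extends to transcendental pieces, for which the iterates need not stay in a field of finite transcendence degree.
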